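# Equivalence Checking of Padded GPU Loop Kernels at All Tensor Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equivalence checker Volta of Driscoll et al. is sound and complete for a class of GPU kernels whose tensor sizes are fixed in advance. We show that, for two classes of loop kernels, a check at one size decides equivalence at all sizes. Both classes allow order-dependent state, as in scans and recurrent cells. Both assume real-analytic arithmetic that never fails, data-independent control flow and addresses, and *padding*: some input tile leaves the loop-carried state unchanged.

For rectangular loop nests with a common nesting order, padding in the limit suffices, provided that any tile may be fed to any reachable state. With one dimension it is enough to check $\max(1,D+E)$ tiles, where $D$ counts the carried scalars and $E$ counts those that feed a later loop. This is optimal for all $0\le E<D$. For causal nests of any depth, such as multi-layer decoders with a real-valued padding mask, a computable size suffices if padding is exact and the operations solve polynomial differential equations. For Volta's exponential polynomials with rational constants, equivalence at all sizes is therefore decidable in both classes. Without padding it is undecidable for rectangular nests.

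## 1 Introduction

Our goal is to decide whether an optimized GPU kernel agrees with its reference implementation at every tensor size. A kernel's tile size and thread count are fixed when it is compiled. The number of tiles that it processes, such as the length of an attention context, often is not.

Driscoll et al. [1] gave a sound and complete equivalence checker, Volta, for *structured-CTAs*. These are thread arrays that unroll to straight-line code, so all sizes must be known. A successful check at one context length proves nothing about a longer one. Other verifiers handle symbolic shapes by invariant inference and SMT solving [2, 3]. Their proofs are sound, but to our knowledge they carry no guarantee of finding a proof for every correct kernel with stateful loops.

We remove the fixed-size hypothesis, for kernels that can be padded, by proving *cutoffs*: sizes at which equivalence implies equivalence at all sizes. The user supplies no invariant and no correspondence between the loops of the two kernels.

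For a single loop with an exact pad, a cutoff follows from a classical argument in control theory: the dimension of the set of reachable states can increase only boundedly often [10, 11]. Two features of ML kernels defeat this argument. First, a loop may read the *final* result of an earlier loop, so appending a tile changes every iteration of the later loop. Second, in causal attention each position revisits all earlier ones, so a prefix need not have any finite-dimensional summary.

For race-free kernels with analytic operations that never fail, our contributions are the following.

- **An optimal cutoff for multi-pass loops.** For padded rectangular nests with one dimension, $\max(1,D+E)$ tiles suffice, whatever the operations are (Theorem 1a). No smaller number works for any $0\le E<D$ (Theorem 2). For a fixed number of dimensions the cutoffs are polynomial.
- **A computable cutoff for causal nests of any depth.** This requires exact padding and operations that solve polynomial differential equations, such as $\exp$, $\log$, $\sqrt{\cdot}$, $\tanh$ and $\operatorname{erf}$ (Theorem 1b). We claim no practical bound here.
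- **A decision procedure for all sizes.** In both classes, equivalence is decidable for ratios of the exponential polynomials of [1] with rational constants (Corollary 1). Dropping padding makes the rectangular problem undecidable (Theorem 3).

Section 2 gives two examples and Section 3 discusses our assumptions. Section 4 defines the model and proves the cutoffs. Section 5 proves the lower bounds, Section 6 reviews related work, and Section 7 concludes.

## 2 Motivating Example

The following kernels compute one coordinate of attention for a query $q$, over any number of keys.

```
(a) two passes                   (b) online
l = 0                            m = m0;  d = 0;  a = 0
for t:  e[t] = exp(q·k[t])       for t:  m' = m + δ[t]
        l += e[t]                        c = exp(m - m')
o = 0                                    w = exp(q·k[t] - m')
for t:  o += (e[t]/l) * v[t]             d = c*d + w;  a = c*a + w*v[t]
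return o                                 m = m'
                                 return a/d
```

The usual online kernel [19] sets $m'=\max(m,q\cdot k_t)$. We have made the increment of the maximum, and its starting value, fresh inputs. Suitable values of these inputs reproduce the usual kernel, so the replacement is sound. It loses nothing when the output does not depend on the fresh inputs, as is the case here. This is our only treatment of $\max$.

The loops carry five scalars, $l,o,m,d,a$, so $D=5$. Only $l$ feeds a later loop, so $E=1$. For $q\ne0$, the input $k=-\tau q$, $v=\delta=0$ makes every update tend to the identity as $\tau\to\infty$, so the pair is padded. By Theorem 1, a fixed-size check with **six keys** proves equivalence for every number of keys.

Order may matter too. The gated scan $h\leftarrow e^{-\Delta_t}h+\Delta_tx_t$, started at $0$, has a two-pass implementation. It stores the prefix sums $c_t=\Delta_1+\dots+\Delta_t$ and then accumulates $\sum_t e^{c_t-c_N}\Delta_tx_t$. Here $D=3$, $E=1$, and $\Delta=0$ is a pad, so length four suffices.

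## 3 Background

A cooperative thread array (CTA) has a bounded supply of registers and shared memory. It processes a long tensor one tile at a time, coordinating its threads by barriers. Staging buffers are overwritten in each iteration, and only the accumulators carry information forward. As in [1], values are real numbers, and branches and addresses do not depend on them.

**Why padding?** Tiled kernels routinely extend their inputs with entries that have no effect. Matrix multiplication uses zeros, attention uses scores tending to $-\infty$, and a gated recurrence uses a closed gate.

A decoder can be padded by giving each token a real mask input $w_j$. Token $j$ enters the softmax of each later token with weight $w_j^2$, and enters its own with weight $1$. Each layer is then a loop over positions with an inner loop over earlier positions. Any number of such layers falls under Theorem 1b, including layers with GELU and with normalization that adds a positive constant under the square root.

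Padding excludes loops that count their iterations or carry a prefetched tile. We treat it as a hypothesis and do not decide it in general. In the examples above it can be read off the loop bodies.

## 4 Algorithm

The checker first looks for races at a few small sizes. It then computes a cutoff from the program text, unrolls both kernels at that size, and decides one identity.

### 4.1 Formal Setting

Fix *dimensions* $1,\dots,r$, whose sizes $N_1,\dots,N_r$ range over the positive integers. A *looped CTA* is given by

$$P ::= i\!:\!s \;\mid\; \mathbf{sync}\ I \;\mid\; \mathbf{exit}\ i \;\mid\; P;P \;\mid\; \mathbf{for}_a\ P .$$

Here $i\!:\!s$ is a load, store or arithmetic statement of thread $i$, $I$ is a set of threads, and $\mathbf{for}_a$ loops over dimension $a$. An $\mathbf{exit}\ i$ occurs only outside loops, and thread $i$ executes nothing after it.

Unrolling at given sizes yields a list of events. Projecting the list onto each thread yields a structured-CTA of [1], whose semantics we adopt. Conversely, a complete trace of a deadlock-free structured-CTA is such a list, with $r=0$.

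A tensor has a set of dimensions, its *shape*, and a fixed number of cells for each tuple of indices. For each dimension in the shape, an access uses the counter of the innermost enclosing loop over that dimension. Registers and shared memory are *local cells*, of empty shape. Inputs are read-only and range over $\mathbb R$. Other cells start at zero.

We consider two kinds of nest.

- **Rectangular.** A loop $\mathbf{for}_a$ runs over $1,\dots,N_a$, and loops inside it have larger dimension numbers. A tensor of nonempty shape is written only where the enclosing loops are exactly those of its shape.
- **Causal.** There is one dimension. An outermost loop runs over $1,\dots,N$. An inner loop runs, in order, over the indices below the counter of the loop directly around it. Tensors of nonempty shape are written only at depth one. An inner loop reads no such tensor that its own outermost loop writes.

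A loop *carries* a local cell if its body writes the cell and the cell is live at the loop head.

Every operation is real-analytic on an open domain. We assume throughout that kernels are *total*: at no size does any input drive an operation out of its domain. We repeatedly use the identity theorem, by which an analytic function on a connected manifold is zero if it vanishes on a nonempty open set.

### 4.2 Symbolic Execution

Draw an edge from an event to a later event in the list if some thread that executes the first either executes the second or is named in its barrier set. The transitive closure is the usual happens-before order [18].

Barriers with the same set fire in list order. Hence an event is enabled exactly when its predecessors have occurred, and the complete executions are the linear extensions of this order. There are no deadlocks. A race is a pair of incomparable accesses to one cell, at least one of them a write.

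We use the transitive order because the sets tracked in [1] do not propagate through a third thread. If thread 1 writes a cell, barriers on $\{1,2\}$ and $\{2,3\}$ follow, and thread 3 reads the cell, those rules report a race that cannot occur.

Races show up at small sizes:

**Lemma 1 (Races).** *Suppose no event lies in more than $h\ge1$ loops over one dimension. If a looped CTA has a race at some size, it has one with all sizes at most $2h$. At a race-free size, every execution has the same result as the list itself.*

*Proof.* Keep the indices that occur in the loop counters of the two racing events, and at least one index per dimension. Renumber them in order. The smaller unrolling is a sublist of the larger, with the same edges among its events and the same coincidences of addresses. The two events therefore still conflict and are still incomparable.

For the second claim, any two linear extensions differ by swaps of adjacent incomparable events. Without races, such events commute. ∎

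We may thus treat race-free kernels as sequential. Let $P$ and $Q$ have the same inputs and matching outputs. Their *difference program* runs $P$ and then $Q$ on separate storage. It then accumulates $F=\sum c\cdot(Y_P-Y_Q)$ over all output cells $Y$, with a fresh input $c$ for each cell. Scalar outputs need no extra loop. At each size, $F$ is analytic, and $F\equiv0$ exactly when the kernels are equivalent at that size.

**Lockstep form.** Fix a dimension $a$ of a rectangular difference program. Fix the other sizes, and the values $\theta$ of the inputs not indexed by $a$. Unroll the dimensions before $a$. The loops over $a$ are now outermost, and we call them *passes*. The inputs with $a$-index $t$ form a *slice* $x_t\in\mathbb R^k$, so the remaining input is a word $u=x_1\cdots x_n$.

Let $s\in\mathbb R^D$ list the carried cells of all passes, counted separately for each pass. Let $\rho(s)\in\mathbb R^E$ select those whose final value may flow into a later pass. The numbers $D$ and $E$ are read from the program text and do not depend on $N_a,\dots,N_r$.

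Given a guess $p\in\mathbb R^E$ for these final values, all passes can run together. Indeed, writable cells with $a$-index $t$ are touched only in iteration $t$. Anything else that a pass needs, apart from its slice and its current carried cells, is determined by $\theta$ and $p$. We obtain an analytic initial state $\iota(p)$ and an analytic step

$$T_x(p,s)=(p,\,B(p,s,x)).$$

These maps are *triangular*: the components for pass $j$ involve only guesses for passes before $j$ and states of passes up to $j$. The *run* on $u$ is the sequence of configurations $v_t=(p,s_t)$ with

$$v_0=(p,\iota(p)),\qquad v_t=T_{x_t}(v_{t-1}),\qquad \rho(s_n)=p. \tag{1}$$

By induction on the passes, (1) has exactly one solution, namely the actual execution. It is analytic in $u$. The result is $F_n(u)=f(s_n)$ for an analytic $f$ independent of $n$. A configuration is *reachable* if it occurs in some run.

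**Definition (Padding).** A rectangular difference program is *padded* if, for every dimension and all sizes of the others, the following hold for all $\theta$ in some nonempty open set.

- **(P1)** $T_x(v)$ is defined for every reachable $v$ and every slice $x$.
- **(P2)** There is a continuous curve of slices $\pi(\tau)$, $\tau\ge0$, such that every reachable $v$ has a neighborhood on which $T_{\pi(\tau)}$ is eventually defined and tends to the identity, uniformly with its first derivatives.

A causal difference program is *zero-padded* if, in every execution, every iteration on a zero slice leaves the carried cells of its loop unchanged.

In the rectangular case, a size vector $(n_1,\dots,n_r)$ is *sufficient* if $n_a\ge\max(1,D_a+E_a)$ for every $a$. Here $D_a$ and $E_a$ come from the lockstep form for $a$, with the earlier sizes set to $n_1,\dots,n_{a-1}$.

Let $W\ge1$ bound the number of pairs consisting of a loop and a cell that it carries. Then $D_a+E_a\le2Wn_1\cdots n_{a-1}$, so some sufficient vector has $n_a\le(2W)^{2^{a-1}}$.

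### 4.3 Guarantees

#### Rectangular nests

Fix a lockstep form satisfying (P1) and (P2). We first show that a pad can be deleted.

**Lemma 2 (Deletion).** *Let $u^\tau$ be a nonempty word $u$ with $\pi(\tau)$ inserted after position $t\ge0$. As $\tau\to\infty$, its run tends to the run on $u$ with $v_t$ repeated. Consequently:*

1. *If $F_{n+1}\equiv0$ and $n\ge1$, then $F_n\equiv0$.*
2. *For $n\ge2$ and $1\le t\le n$, the function $\det(\partial_vT_{x_t})(v_{t-1})$ is not identically zero on words of length $n$.*

*Proof.* Use induction on the passes, and within a pass on the iterations. Initial values and ordinary iterations preserve convergence by continuity.

At the inserted iteration, the update of pass $j$ involves only coordinates already known to converge. Fill in the other coordinates from $v_t(u)$ and apply (P2). This shows that the change in the state of pass $j$ tends to zero.

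Claim 1 follows by continuity of $f$. For claim 2, insert $\pi(\tau)$ as the $t$-th slice into a word of length $n-1$. The determinant tends to $1$. ∎

The next lemma finds an iteration whose slice is independent of the configuration before it and also of the configuration after it. Fix $n\ge\max(1,D+E)$. Choose a word $u^*$ of length $n$ at which every map $u\mapsto v_t(u)$ has its maximal rank and, if $n\ge2$, the determinants of Lemma 2 are nonzero. Each condition holds on a dense open set.

In the cotangent space at $u^*$, let $A_t$ and $X_t$ be spanned by the differentials of the coordinates of $v_t$ and of $x_t$ respectively.

**Lemma 3 (Idle Iteration).** *Either $s_n$ has rank $D$ at $u^*$, or some $t$ satisfies $X_t\cap A_{t-1}=X_t\cap A_t=0$ and $\dim A_{t-1}=\dim A_t$.*

*Proof.* Put $\lambda_t=\dim(X_t\cap A_{t-1})$ and $\mu_t=\dim(X_t\cap A_t)$. We have $A_{t-1}+X_t=A_t+X_t$. For $n\ge2$ this holds because $\partial_vT$ is invertible, and for $n=1$ because $X_1$ is the whole space. Hence

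$$\dim A_t-\dim A_{t-1}=\mu_t-\lambda_t. \tag{2}$$

Let $C_t=A_0+X_1+\dots+X_t$. By (1), $A_{t-1}\subseteq C_{t-1}$, so

$$\lambda_t\le\dim(X_t\cap C_{t-1})=k-(\dim C_t-\dim C_{t-1}).$$

Since $\dim C_n=nk$, summing gives $\sum\lambda_t\le\dim A_0$. This is at most $E$, because $v_0$ is a function of $p$. Summing (2) now gives $\sum\mu_t\le\dim A_n$.

Finally, $\dim A_n$ is the rank of $s_n$, because $p=\rho(s_n)$. If this rank is below $D$, then $\sum(\lambda_t+\mu_t)\le E+D-1<n$. So some $t$ has $\lambda_t=\mu_t=0$, and (2) finishes the proof. ∎

Next to an idle iteration we can insert a slice and cancel its effect by adjusting the earlier slices.

**Lemma 4 (Pumping).** *If $n\ge\max(1,D+E)$ and $F_n\equiv0$, then $F_{n+1}\equiv0$.*

*Proof.* It suffices to show that $F_{n+1}$ vanishes on a nonempty open set.

Suppose $s_n$ has rank $D$ at $u^*$. Then $f$ vanishes on a neighborhood of $s_n(u^*)$. By Lemma 2, for large $\tau$ the final state of $u^*\pi(\tau)$ lies in that neighborhood. So do the final states of nearby words, and we are done.

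Otherwise take $t$ from Lemma 3 and put $m=\dim A_{t-1}$. By the constant rank theorem, there are coordinates $(y,\zeta)$ on a product of balls $U$ centered at $u^*$, and coordinates near $v_{t-1}(u^*)$, in which

$$v_{t-1}(y,\zeta)=(y,0),\qquad y\in\mathbb R^m.$$

The set $V=v_{t-1}(U)$ is a connected analytic manifold of reachable configurations. By (P1), $T$ is analytic on $V\times\mathbb R^k$.

*The step has rank at most $m$.* Since $X_t\cap A_{t-1}=0$, the map $(v_{t-1},x_t):U\to V\times\mathbb R^k$ is a submersion near $u^*$. Its composite with $T$ is $v_t$, whose rank never exceeds $m$. So $T$ has rank at most $m$ on a nonempty open subset of $V\times\mathbb R^k$. By the identity theorem applied to minors, the same holds everywhere on $V\times\mathbb R^k$.

*Slices near the pad preserve $V$.* Write $T_x(y,0)=(g_x(y),h_x(y))$. Choose a closed ball $|y|\le\epsilon$ in $V$ on which the convergence in (P2) holds. Let $O$ be the open set of slices $x$ such that, on this ball, $T_x$ takes values in the coordinate chart and

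$$|g_x(y)-y|<\epsilon/4,\qquad \|\partial_yg_x-I\|<1/2.$$

One connected component $O'$ of $O$ contains $\pi(\tau)$ for all large $\tau$. For $x\in O'$ and $|y|<\epsilon/2$, the contraction principle gives a unique $\eta=\eta(y,x)$ in the ball with $g_x(\eta)=y$. It is analytic by the implicit function theorem.

The map

$$(y,x)\longmapsto T_x(\eta(y,x),0)=\bigl(y,\ h_x(\eta(y,x))\bigr)$$

has rank at most $m$. Its second component therefore has zero derivative in $x$, and is independent of $x\in O'$. Along $\pi(\tau)$ that component tends to zero. Hence

$$T_x(\eta(y,x),0)=(y,0)\qquad(x\in O',\ |y|<\epsilon/2). \tag{3}$$

*Insertion.* For $u=(y,\zeta)$ near $u^*$ and $x\in O'$, let $u'=(\eta(y,x),\zeta)\in U$. Write $u=x_1\cdots x_n$ and $u'=x_1'\cdots x_n'$, and set

$$\Psi(u,x)=x_1'\cdots x_{t-1}'\;x\;x_t\cdots x_n.$$

By (3), $T_x(v_{t-1}(u'))=v_{t-1}(u)$. Since $T_x$ preserves the guess, $u$ and $u'$ have the same $p$. The sequence

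$$v_0(u'),\dots,v_{t-1}(u'),\ v_{t-1}(u),\dots,v_n(u)$$

thus satisfies (1) for the word $\Psi(u,x)$, and so is its run. It follows that $F_{n+1}(\Psi(u,x))=F_n(u)=0$.

As $\tau\to\infty$, we have $\eta(0,\pi(\tau))\to0$ and $\partial_y\eta(0,\pi(\tau))\to I$. So, with $x=\pi(\tau)$, the derivative at $u^*$ of $u\mapsto x_1'\cdots x_{t-1}'x_t\cdots x_n$ tends to the identity. The map $\Psi$ copies $x$ unchanged, so it is a local diffeomorphism at $(u^*,\pi(\tau))$ for large $\tau$. Its image contains the required open set. ∎

#### Causal nests

A causal nest has no lockstep form, so we remove one level of nesting at a time. Doing so introduces implicit functions, and the induction must allow for them.

Call a unary operation *Noetherian* if, on its domain, it is a coordinate of a solution of a given polynomial system $y'=R(t,y)$. Examples are $1/t$, $\exp$, $\log$, $\sqrt t$, $\tanh$, $\operatorname{erf}$ and $\sin$. We now allow only $+,-,\times$, real constants and Noetherian operations. We include $1/t$ and all coordinates of the defining systems among the operations.

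A *family* $H(\theta;u)$ is a partial, vector-valued function of real parameters $\theta$ and a possibly empty word $u$. At each length it is analytic on an open domain. Inserting or deleting zero slices affects neither its definedness nor its value. We build families from the operations by tupling, substitution for parameters, and two further constructions.

- **Solving.** Take a square system $e(\theta,p;u)$ and a closed box of values of $p$. The new family is defined when $e(\theta,\cdot\,;u)$ is defined on the box and has exactly one zero there, which is interior and has $\partial_pe$ invertible. Its value is that zero. By compactness, its domain is open.
- **Folding.** Take a fold-free $\iota(\theta)$ and a *body* $B(\theta,s,x;u)$. Put $T(\theta,s,x;u)=s+B(\theta,s,x;u)-B(\theta,s,0;u)$, and define
$$S(\theta;\varepsilon)=\iota(\theta),\qquad S(\theta;ux)=T(\theta,S(\theta;u),x;u).$$
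For $S(\theta;u)$ to be defined, we also require $B(\theta,S(\theta;u),0;u)$ to be defined.

An expression has *level* $0$ if it has no folds. It has level $\ell+1$ if the bodies of its folds have level at most $\ell$. Its *size* counts each real constant as one symbol and includes the systems defining its operations.

A *base point* is a $\theta^*$ at which $H(\theta^*;\varepsilon)$ is defined. We say that $H$ *vanishes at length $n$* if it vanishes near $(\theta^*;0^n)$. It then vanishes at all shorter lengths.

We will move base points as follows. Take $(\theta',w)$ in a ball around $(\theta^*,0^n)$ contained in the domain, and insert $m$ zero slices into $w$. A segment in the domain joins the resulting point to $(\theta^*;0^{n+m})$. So $H$, or any minor of its Jacobian, vanishes near one of these points exactly when it vanishes near the other.

Below, *bounded* means bounded by a computable function of the level, the size, and the lengths chosen so far. The bounds never depend on real constants or base points.

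**Lemma 5 (Closure).** *Let $H$ have level $\ell$. All expressions below have bounded size.*

1. *$H$ consists of coordinates of a nondegenerate solution $p(\theta;u)$ of a square system $e(\theta,p,S(\theta,p;u))=0$. Here $e$ has level $0$, and $S$ is one fold with a body of level at most $\ell-1$. If $\ell=0$, there is no fold.*
2. *Derivatives of $H$ in its parameters have level at most $\ell$. So does $H(\theta;wuv)$, where the words $w,v$ have fixed lengths and are treated as parameters. The function $H(\theta;w)$ has level $0$.*
3. *If $\ell=0$, the restriction of a coordinate of $H$ to a line, near any point, is either zero or has bounded order of vanishing.*

*Proof.* (1) Introduce an unknown for every intermediate value outside the folds. The Jacobian of the resulting equations is invertible by block elimination. Merge the outermost folds by concatenating their states.

(2) Use induction on the expression. Derivatives of solved systems are given by Cramer's rule, and a fold together with its derivative is again a fold. At a fixed length, folds can be unrolled. The function $S(\theta;wu)$ is a fold with initial value $S(\theta;w)$. The function $S(\theta;uv)$ arises from $S(\theta;u)$ by $|v|$ substitutions into its step.

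(3) Along the line, with coordinate $t$, the equations in (1) are polynomial in $t$, $p$ and the values of unary operations. Adjoin these values, the other coordinates of their differential systems, and the reciprocal of the Jacobian determinant. By Cramer's rule, all these functions together solve a polynomial system of bounded dimension and degree. The system is nonsingular because $t'=1$.

Gabrielov [14] gives an explicit bound, depending only on the dimension and the degrees, on the order of a zero of a polynomial along a trajectory of a polynomial vector field at a nonsingular point, provided the polynomial is not identically zero on the trajectory. This proves the claim. ∎

Say that a class of families *has cutoffs* if every member that fails to vanish at some length fails to vanish at a bounded length. Level $0$ has cutoffs trivially. We first add a fold whose parameters do not depend on the word.

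**Lemma 6 (One Fold).** *Suppose level $\ell$ has cutoffs. Then so do the families $H(\theta;u)=K(\theta,S(\theta;u);u)$ in which $K$ and the body of the fold $S$ have level at most $\ell$.*

*Proof.* We may take $K$ to be scalar. Write $H=K\circ S$ and use induction on the dimension $d$ of the state. The case $d=0$ is the hypothesis.

Suppose $H$ fails to vanish at some length. Then so does $K$, with the state $s$ as a free parameter, and hence $K$ fails to vanish at a bounded length. Choose $(\theta,u)$ of that length near the base point, and a line through $S(\theta;u)$ on which $K(\theta,\cdot\,;u)$ is not locally zero. Let $K_i$ be the $i$-th derivative of $K$ in the direction of this line. By Lemma 5, there is a bounded $j$ such that $K_j\circ S$ fails to vanish at that length.

It now suffices to prove the following claim and apply it at most $j$ times.

*If $K_{i+1}\circ S$ fails to vanish at length $n$, then $K_i\circ S$ or $H$ fails to vanish at a bounded length.*

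Put $G=K_i$. We may assume that $G\circ S$ vanishes at length $n$. Move the base point to a nearby $(\theta',w)$ with $|w|=n$ at which $K_{i+1}\circ S\ne0$, and treat the prefix $w$ as a parameter. We omit $\theta$ from the notation.

At this point $G=0$, and some partial derivative of $G$ in the state is nonzero, say the one in $s_1$. Write $s=(s_1,s')$. Solving $G(s;wu)=0$ for $s_1$ gives a family $\zeta(s';u)$ of level at most $\ell$. Put $Z(s';u)=(\zeta(s';u),s')$. With primes denoting the last $d-1$ coordinates, define a fold of dimension $d-1$ by

$$\hat S(\varepsilon)=S'(w),\qquad \hat S(ux)=T'\bigl(Z(\hat S(u);u),x;wu\bigr).$$

Its step is the identity at $x=0$, as required. Treating $x$ as a parameter based at $0$, put

$$\Delta(x;u)=G\bigl(T(Z(\hat S(u);u),x;wu);\,wux\bigr),\qquad \hat H(u)=K\bigl(Z(\hat S(u);u);wu\bigr).$$

Both families have bounded size, and the induction on $d$ applies to them. Consider the local identity

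$$S(wu)=Z(\hat S(u);u)\qquad\text{for }|u|=m. \tag{4}$$

It holds for $m=0$, because $G\circ S$ vanishes at length $n$. If it holds for $m$, then $S'(wux)=\hat S(ux)$ and $(G\circ S)(wux)=\Delta(x;u)$. If $\Delta$ also vanishes at length $m$, uniqueness of $\zeta$ gives (4) for $m+1$.

Suppose $\Delta$ fails to vanish at some length. The least such length $m$ is bounded, and $G\circ S$ fails to vanish at length $n+m+1$.

Otherwise (4) holds for every $m$, so $H(wu)=\hat H(u)$ locally at every length. Then $\hat H$ fails to vanish at some length, hence at a bounded length $m$. So $H$ fails to vanish at length $n+m$. ∎

In general the parameters of a fold depend on the word, as the queries of an upper attention layer do. We hold them fixed by adjusting a suffix of the word.

**Lemma 7 (Steering).** *Every level has cutoffs, computable uniformly in the level.*

*Proof.* Assume this for level $\ell$. Let $H$ have level $\ell+1$ and fail to vanish at some length. Take $e,p,S$ from Lemma 5(1). Let $\kappa(n)$ be the generic rank of $\partial p/\partial u$ at length $n$ near the base point. It is nondecreasing and at most $\dim p$. So it suffices to prove the following claim and iterate it from $n=0$.

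*If $H$ vanishes at length $n$, then $\kappa(n+m)>\kappa(n)$ for a bounded $m$.*

Move to a nearby $(\theta',v^*)$ with $|v^*|=n$ at which the rank is $\kappa=\kappa(n)$. Choose $\kappa$ coordinates $y$ of $p$, and split the coordinates of the word as $v=(v',v'')$, so that $\partial y/\partial v'$ is invertible there.

Fix $v''$ at its base value and solve for $v'$ in terms of $y$. This expresses $p$ as a function $q(\theta,y)$ of level $0$ and bounded size. The coordinates of $q$ belonging to $H$ are zero, because $H$ vanishes at length $n$.

Let $\sigma(\theta,y;u)=S(\theta,q(\theta,y);u)$. This is a fold whose parameters do not depend on $u$. Let $T_v(s;u)$ be the state obtained by continuing it through $v$, from state $s$ after the prefix $u$. The family

$$\tilde e(\theta,y,v,s;u)=e\bigl(\theta,q(\theta,y),T_v(s;u)\bigr)$$

has level at most $\ell$, and it is zero at the base point.

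Differentiating the defining system of $p$ at that point gives $\partial_{v'}\tilde e=-J\,\partial_{v'}p$, where $J$ is the invertible Jacobian of the system. So $\partial_{v'}\tilde e$ has rank $\kappa$. Solve $\kappa$ suitable equations of $\tilde e=0$ to obtain

$$v'=\nu(\theta,y,v'',s;u).$$

Let $K$ be $\tilde e$ with $\nu$ substituted for $v'$. Lemma 6 applies to $K\circ\sigma$.

Suppose $K\circ\sigma$ vanishes at length $m$. Then $q(\theta,y)$ solves the defining system for the word $uv$ with $v'=\nu\circ\sigma$. By local uniqueness, $p(\theta;uv)=q(\theta,y)$. We can therefore recover $y$ analytically from $(\theta,u,v)$, so the map $(\theta,u,y,v'')\mapsto(\theta,u,v',v'')$ is a local diffeomorphism. Hence $H$ vanishes at length $m+n$.

This cannot happen for all $m$. By Lemma 6, $K\circ\sigma$ fails to vanish at some bounded length $m$.

Suppose that $\kappa(n+m)=\kappa$ for this $m$. Near $(\theta';0^mv^*)$, use $(\theta,u,y,v'')$ as coordinates, where $y$ is read from $p(\theta;uv)$. The rank bound forces $p$ to be independent of $u$ and $v''$. Setting $u=0^m$ and $v''$ to its base value shows that $p=q(\theta,y)$.

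Thus $\tilde e=0$ at $s=\sigma(\theta,y;u)$ throughout this neighborhood. It follows that $v'=\nu\circ\sigma$ and that $K\circ\sigma$ vanishes at length $m$, a contradiction. ∎

#### The main theorem

We can now extend the soundness and completeness theorems of [1] from one size to all sizes.

**Theorem 1 (Soundness and Completeness at All Sizes).** *Let $P$ and $Q$ be total, race-free looped CTAs with analytic operations.*

- **(a)** *Suppose their difference program is rectangular and padded, and let $n$ be any sufficient size vector. Then $P$ and $Q$ are equivalent at all sizes if and only if they are equivalent at $n$.*
- **(b)** *Suppose their difference program is causal and zero-padded, and uses only $+,-,\times$, constants and Noetherian operations. Then one can compute a length $n$ with the same property.*

*Proof.* By Lemma 1, schedules do not matter. Completeness is immediate, since a disagreement at $n$ is a disagreement at some size. We prove soundness.

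(a) We show by downward induction on $a$ that $F\equiv0$ at all sizes of the form $(n_1,\dots,n_{a-1},N_a,\dots,N_r)$. The case $a=r+1$ is the hypothesis.

Fix $N_{a+1},\dots,N_r$ and take the lockstep form for $a$. By induction, $F_{n_a}\equiv0$. For each $\theta$ in the open set given by padding, Lemma 4 gives $F_{N_a}\equiv0$ for $N_a>n_a$, and Lemma 2 gives it for $N_a<n_a$. The identity theorem extends this to all $\theta$.

(b) We translate the difference program into a family. Treat the inputs of empty shape and the final values of earlier outermost loops as parameters. We use induction on the outermost loops, maintaining that the writable cells at index $t$ are families of $x_1\cdots x_{t-1}$, with $x_t$ as a further parameter.

An iteration at index $t$ reads local cells, its slice and these writable cells. Its inner loops run over $x_1\cdots x_{t-1}$ and read only tensors completed earlier. By a second induction, on nesting depth, its body is a family of that prefix, and its loop is a fold. This also maintains the claim about writable cells. Finally, substitute the final values for their parameters.

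It remains to justify the term $s-B(\theta,s,0;u)$ that our folds add to the body. Insert a zero slice into the input at the position in question. The new iterations change no carried cell, and they write tensors only at their own index. All other iterations therefore compute the same values as before. By totality and zero-padding, the added term is defined and equals zero along actual executions.

So $F$ is a family of computable level and size. Take $n\ge1$ from Lemma 7. If $F\equiv0$ at length $n$, then $F$ vanishes on a nonempty open set at every length, and hence everywhere. ∎

### 4.4 Decision Procedure

Theorem 1 leaves a single fixed-size identity. For the arithmetic of [1], their canonicalization decides it.

**Corollary 1.** *Consider pairs satisfying the hypotheses of Theorem 1a or 1b, with rational constants and operations $+,-,\times,\div,\exp$, where $\exp$ is applied only to polynomials in the inputs. Equivalence at all sizes is decidable for these pairs. Assuming Schanuel's conjecture, it remains decidable with arbitrary nesting of $\exp$, $\log$ and $\sqrt{\cdot}$.*

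*Proof.* At the cutoff, clear denominators in $F$ and collect terms. The numerator is $\sum_ip_ie^{h_i}$, with $p_i,h_i\in\mathbb Q[\bar x]$ and the $h_i$ distinct.

Exponentials of distinct polynomials without constant term are linearly independent over $\mathbb R[\bar x]$ [1, Section 4.4]. So the numerator is zero exactly when $\sum p_ie^{h_i(0)}=0$ within each group of terms sharing $h_i-h_i(0)$. Within a group the numbers $h_i(0)$ are distinct rationals. Since $e$ is transcendental, the condition holds exactly when every $p_i$ is zero.

For the second claim, $F\equiv0$ is a first-order sentence about the real exponential field. That theory is decidable under Schanuel's conjecture [16]. ∎

## 5 Evaluation

We have not implemented the method. We evaluate instead how far its bound and its hypotheses can be improved. The one-dimensional bound is exact, including the term $E$.

**Theorem 2 (Optimality).** *For all $0\le E<D$, there is a padded rectangular pair with one dimension, polynomial operations and parameters $D,E$ that is equivalent at every size below $D+E$ but not at size $D+E$.*

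*Proof.* Let $e_j$ be the $j$-th elementary symmetric polynomial, with $e_0=1$. The kernel $Q$ returns $0$. We make $P$ return $e_{D+E}(x_1,\dots,x_N)$, which is identically zero exactly when $N<D+E$.

The first pass carries $e_1,\dots,e_E$, using the simultaneous updates $e_j\leftarrow e_j+x_te_{j-1}$. It stores their values before and after iteration $t$ at index $t$. From these and the final values, the second pass obtains $e_E(x_{>t})$ as the coefficient of $z^E$ in

$$\Bigl(\sum_{j\le E}e_j(x)z^j\Bigr)\Big/\Bigl(\sum_{j\le E}e_j(x_{\le t})z^j\Bigr).$$

This coefficient is a polynomial in those values, since the denominator has constant term $1$.

The second pass carries $e_{E+1},\dots,e_{D-1}$, using the same updates. In one more cell it accumulates

$$\sum_te_{D-1}(x_{<t})\,x_t\,e_E(x_{>t})=e_{D+E}(x).$$

The equality counts each set of $D+E$ indices by its $D$-th element. There are $D$ carried cells, of which $E$ feed the second pass, and $x=0$ is a pad. ∎

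Without padding there is no algorithm at all.

**Theorem 3 (Undecidability).** *Equivalence at all sizes is undecidable for single-threaded rectangular kernels with operations $+,-,\times$ and nesting depth two, when the number of dimensions is part of the input.*

*Proof.* By Matiyasevich's theorem [17], it is undecidable whether a system of equations of the forms $N_c=1$, $N_c=N_a+N_b$ and $N_c=N_aN_b$, with $a\ne b$, has a solution in positive integers.

For each side $L$ of such an equation, a body can be executed exactly $L$ times. This takes no loop, one loop, two consecutive loops or two nested loops. So for an equation $L=R$, a kernel can compute both sides by counting. It can then compute the falling factorial $(R)_L=R(R-1)\cdots(R-L+1)$, and likewise $(L)_R$.

The product $(R)_L(L)_R$ is nonzero exactly when $L=R$. The kernel that multiplies these products over all equations is equivalent to $0$ exactly when the system has no solution. ∎

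Analyticity cannot be dropped either. Let $s=\sum_tx_t^2/(1+x_t^2)$, and let $C$ be a positive integer. The kernels returning $s$ and $\min(s,C)$ are padded by zero and carry one cell each. They agree exactly at the sizes up to $C$.

## 6 Related Work

Volta [1] supplies our execution model and the fixed-size decision procedure. Racer [4] and SentryWard [5] also check fixed configurations, the latter with asynchronous barriers. Li and Wu [6] give randomized identity tests for fixed circuits with one layer of exponentials.

TensorLean [2] verifies PTX for symbolic shapes using inferred invariants, SMT solving and user hints. It treats asynchrony and rounding, which we do not. Axon [3] checks transformations over unbounded tensors conservatively. TrainVerify [7] reduces tensor shapes for a modeled set of graph operators, and TensorRight [8] bounds the ranks needed to verify a rewrite. Our cutoffs concern loop bodies with arbitrary analytic state updates, or Noetherian ones in the causal case. Lemma 4 resembles the squeezers of Ish-Shalom et al. [9], which relate runs on longer arrays to runs on shorter ones. Here the reduction is local, and its existence is proved for the whole class.

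Dimension arguments for the reachable sets of one-pass systems come from realization and control theory [10, 11]. Hilbert's basis theorem decides equivalence of one-pass polynomial automata without padding [12]. To our knowledge, neither the bound $D+E$ for passes that read earlier results nor a computable cutoff for causal nests appears in this literature.

Several of our devices are borrowed. Guessing the values that link passes follows the simulation of two-way automata by one-way automata [13]. Differentiating an equation until it becomes nondegenerate follows Wilkie [15], and Gabrielov's estimate [14] makes that step effective. Happens-before analysis of GPU barriers is used in Weft [18].

## 7 Conclusion and Future Work

For total, race-free analytic kernels with padded rectangular loops, one fixed-size check decides equivalence at all sizes. We have determined exactly how large that check must be in one dimension, for all $0\le E<D$. For zero-padded causal loops with Noetherian operations, a computable size suffices at any nesting depth.

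The causal bound comes from nested recursions and is far too large to use. Finding an elementary one remains open. We also leave open loop interchange between the two kernels, inner loops that revisit the whole sequence, and data-dependent selection such as top-$k$.
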